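\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ara}{ara}
\DeclareMathOperator{\out}{out}

\title{The number of equations in Kolmogorov's criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov ideal of reversible Markov chains on a graph needs one generator
for each cycle. We ask how few equations, of any form, define its complex
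variety. If a connected graph has cyclomatic number $g$ and $b$ blocks containing
a cycle, then at least $2g-b$ equations are needed, even near the origin, although
the codimension is $g$. For planar graphs we give $2g-b$ explicit equations that
suffice on the unit polydisc, which contains all transition matrices. On the whole
space, $4g-3b$ polynomials suffice for every graph, and for the complete graph on
$n\ge3$ states the minimum lies between $n^2-3n+1$ and $n^2-2n+1$.
\end{abstract}

\section{Introduction}

Let $\G=(V,\E)$ be a finite connected simple graph whose vertices are the states
of a Markov chain. Each edge $\overline{vw}$ gives two arcs, $v\to w$ and $w\to v$.
We write $\A$ for the set of arcs and $r$ for the reversal of arcs and paths. A
transition matrix with structure $\G$ is determined by its off-diagonal entries
$P=(P_a\colon a\in\A)$. For a path or a set of arcs $\gamma$, let $P^\gamma$ be the
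product of the corresponding entries. Kolmogorov's criterion says that an
irreducible chain is reversible exactly when
\begin{equation}\label{eq:K}
  P^\omega-P^{r(\omega)}=0\qquad\text{for every cycle $\omega$ of $\G$.}
\end{equation}
Here cycles are elementary and have length at least $3$. Following Pistone and
Rogantin \cite{PR}, we call the ideal $I(\G)$ generated by these binomials the
\emph{K-ideal}, and its zero set $X(\G)\subset\C^\A$ the \emph{K-variety}.

It is proved in \cite{PR} that the K-ideal is toric and that the binomials
\eqref{eq:K} are a universal Gr\"obner basis. Their number may be exponential in
the cyclomatic number $g=\#\E-\#V+1$, which is the codimension of $X(\G)$. When no
entry of $P$ vanishes, the $g$ fundamental cycles of a spanning tree are enough;
see \cite{CG} for a recent result of this kind. When zeros are allowed, no cycle
can be left out, because the indicator vector of a directed cycle violates only its
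own equation. This does not exclude a short system of other equations with the same
zeros. Our aim is to find how short such a system can be.

Let $b$ be the number of blocks of $\G$ that contain a cycle. We prove that
\emph{the K-variety cannot be defined by fewer than $2g-b$ equations}, even by
holomorphic functions near the origin. For a $2$-connected graph the bound is
$2g-1$. We also prove that \emph{for a planar graph, $2g-b$ explicit polynomials
define the K-variety in the polydisc $|P_a|\le1$}. These statements concern complex
zeros. The real points of any variety are defined by a single sum of squares.

The closest earlier result is due to Bruns and Schw\"anzl \cite{BS}: the
$2\times k$ matrices of rank at most one are defined by $2k-3$ equations, and by no
fewer. This is the K-variety of the multigraph with two vertices and $k$ edges, for
which $g=k-1$. General K-ideals are unimodular Lawrence ideals, whose minimal
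generators and resolutions are described in \cite{BPS}. They also define the
quasi-symmetry models of \cite{KMS}. The lower bounds of \cite{KMT} for lattice
ideals apply to binomial or multigraded equations. For arbitrary equations, the only
general bounds for the K-variety known to us were the codimension $g$ from below and
the number of variables $2\#\E$ from above \cite{EE}. The local cohomological
dimension of a toric variety, which is a lower bound, is expressed in \cite{KV}
through Ishida complexes. We know of no evaluation of those complexes for general
graphs, and we do not use them.

Section~\ref{sec:background} collects the facts we need from toric geometry and
topology. Section~\ref{sec:theory} contains the lower bound
(Theorem~\ref{th:lower}), the equations for planar graphs
(Theorem~\ref{th:planar}) and an upper bound for all graphs
(Proposition~\ref{pr:upper}). Section~\ref{sec:discussion} discusses what is left
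open.

\section{Background}\label{sec:background}

\subsection{The K-variety as a toric variety}

Let $\out(w)$ be the set of arcs leaving $w$. Define the linear map
$\mu\colon\R^\A\to\R^\E\times\R^V$ by
\begin{equation*}
  \mu(P)_{\overline{vw}}=P_{v\to w}+P_{w\to v},\qquad
  \mu(P)_w=\sum_{a\in\out(w)}\bigl(P_a-P_{r(a)}\bigr).
\end{equation*}
Its kernel is the cycle space, of dimension $g$, and its rank is $\#\E+\#V-1$. By
\cite[Theorem~2]{PR}, $I(\G)$ is the toric ideal of $\mu$. In particular it contains
every binomial whose two exponent vectors have the same image under $\mu$, such as
$P^\omega-P^{r(\omega)}$ for an arbitrary closed path $\omega$. The ideal is
homogeneous, so $X(\G)$ is a cone.

For $Z\subset\C^\A$, let $Z_{\ge0}$ be the set of points of $Z$ with real
non-negative coordinates. We use two standard properties of toric varieties; see
\cite[Sections 3.1 and 4.2]{Fulton} and \cite{Sottile}.
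\begin{itemize}
\item[(T1)] The points of $X(\G)$ with a given support $S\subset\A$, if there are
any, form a subtorus of $(\C^*)^S$.
\item[(T2)] (Birch's theorem.) The map $\mu$ restricts to a homeomorphism from
$X(\G)_{\ge0}$ onto the polyhedral cone $\mu(\R^\A_{\ge0})$.
\end{itemize}

\subsection{Arithmetical rank and cohomology}

\begin{definition}[Arithmetical rank]
We denote by $\ara(\G)$ the least number of complex polynomials whose common zero
set is $X(\G)$. We denote by $\ara_0(\G)$ the least number of holomorphic functions,
on some open ball $B$ centred at the origin, whose common zero set is $X(\G)\cap B$.
\end{definition}

Clearly $\ara_0(\G)\le\ara(\G)$. Homology and cohomology have rational
coefficients, $H^*_c$ is cohomology with compact supports, and
$\widetilde H_{-1}(\emptyset)=\Q$. The following method for bounding the number of
equations is classical; compare \cite{Newstead,BS}.

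\begin{proposition}\label{pr:criterion}
Let $X\subsetneq\C^m$ be an algebraic cone with $H^j_c(X)\ne0$. If $N$ holomorphic
functions define $X$ in a ball $B$ centred at the origin, then $N\ge m-j$.
\end{proposition}

\begin{proof}
Put $U=\C^m\setminus X$. Since $X$ is a cone, $U$ is homeomorphic to
$B\setminus X$. The latter is covered by the $N$ open sets on which the given
functions do not vanish. These sets and their intersections are Stein manifolds of
dimension $m$, so they have no cohomology in degrees above $m$ \cite{AF}. By
Mayer--Vietoris, $H^k(U)=0$ for $k\ge m+N$.

We have $j<2m$, so $H^j_c(\C^m)=0$ and $H^j_c(X)$ injects into $H^{j+1}_c(U)$. By
Poincar\'e duality $H^{2m-j-1}(U)\ne0$. Hence $2m-j-1\le m+N-1$.
\end{proof}

We also use the nerve theorem in the following form. If a semialgebraic set is a
finite union of relatively closed convex semialgebraic subsets, then it has the same
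homology as the nerve of this covering.

\section{Algebraic and topological theory}\label{sec:theory}

\subsection{Deletion of an edge}\label{sec:deletion}

In this subsection and the next, $\G$ is $2$-connected and has $n\ge3$ vertices. Fix
an edge $\overline{uv}$ and delete it. We obtain a connected graph $\G'=(V,\E')$
with arc set $\A'$, cyclomatic number $g-1$ and K-variety $X'$. A \emph{route} is an
elementary path from $u$ to $v$ in $\G'$. Put
\begin{equation*}
  Y=\{P\in X'\colon P^\gamma\ne0\text{ or }P^{r(\gamma)}\ne0
       \text{ for some route }\gamma\},\qquad D=X'\setminus Y .
\end{equation*}
The set $Y$ is open in $X'$. Whether a point of $X'$ lies in $Y$ depends only on its
support.

\begin{proposition}\label{pr:bundle}
The variety $X(\G)\subset X'\times\C^2$ is the disjoint union of the closed set
$D\times\C^2$ and an open set $L$, which is a line subbundle of $Y\times\C^2$.
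\end{proposition}

\begin{proof}
Write $x=P_{v\to u}$ and $y=P_{u\to v}$. The cycles avoiding $\overline{uv}$ define
$X'\times\C^2$. The other cycles give the equations $xP^\gamma=yP^{r(\gamma)}$, one
for each route $\gamma$. Over $D$ these equations are trivial.

If $\gamma$ and $\delta$ are routes, then $\gamma$ followed by $r(\delta)$ is a
closed path of $\G'$. Thus $P^\gamma P^{r(\delta)}=P^\delta P^{r(\gamma)}$ on $X'$.
Over $Y$, the linear system in $(x,y)$ therefore has constant rank one.
\end{proof}

\subsection{Routes and flows}

Here $\mu$ denotes the map attached to $\G'$. For a route $\gamma$, put
$z(\gamma)=\one_\gamma-\one_{r(\gamma)}\in\R^{\A'}$. The vector $d=\mu(z(\gamma))$ is
non-zero, does not depend on $\gamma$, and has all its edge coordinates equal to
zero. A \emph{flow of value $t$} is a vector $z\in\R^{\A'}$ with $\mu(z)=td$. This
means that $z_{r(a)}=-z_a$ for all $a$, and that $\sum_{a\in\out(w)}z_a$ equals $t$
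at $u$, $-t$ at $v$, and $0$ elsewhere. We shall use the following fact:
\begin{equation}\label{eq:flow}
  \text{a flow of positive value is positive on all the arcs of some route.}
\end{equation}
Indeed, consider the set of vertices reachable from $u$ along arcs with $z_a>0$. The
total flow leaving this set is at most $0$, so the set contains $v$.

\begin{proposition}\label{pr:positive}
$H_c^{2n-3}(Y_{\ge0})\ne0$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to a convex set.} Let $C=\mu(\R^{\A'}_{\ge0})$ and let
$P\ge0$. We claim that $\mu(P)-td\in C$ for some $t>0$ if and only if $P^\gamma>0$
for some route $\gamma$. If $P^\gamma>0$, then $P-tz(\gamma)\ge0$ for small $t>0$.
Conversely, if $\mu(P)-td=\mu(P')$ with $P'\ge0$, apply \eqref{eq:flow} to $P-P'$. In
the same way, $\mu(P)+td\in C$ for some $t>0$ if and only if $P^{r(\gamma)}>0$ for
some route. By (T2), $\mu$ maps $Y_{\ge0}$ homeomorphically onto the set of those
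$c\in C$ for which $(c+\R d)\cap C$ is not a single point.

Let $\overline C$ be the image of $C$ in $(\operatorname{span}C)/\R d$, and let
$\pi\colon C\to\overline C$ be the projection. Then $\overline C$ is a
full-dimensional polyhedral cone, of dimension
\begin{equation*}
  k=\#\E'+n-2=g+2n-4 .
\end{equation*}
The sum of the edge coordinates factors through $\pi$ and has compact sublevel sets
on $C$. So $\pi$ is proper, and its fibres are compact intervals. The length of the
fibre is a non-negative concave function on $\overline C$, not identically zero. Let
$\Omega$ be the set where it is positive. Then $\Omega$ is non-empty and convex, and
$\pi^{-1}(\Omega)=\mu(Y_{\ge0})$. Moreover $\Omega$ is open in $\overline C$, since
its complement is the image of the closed set $\mu(D_{\ge0})$ under a proper map.

The map $Y_{\ge0}\to\Omega$ is proper and surjective, with contractible fibres. By
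the Vietoris--Begle theorem it induces an isomorphism on $H_c^*$. The set $\Omega$ is
a contractible topological $k$-manifold with boundary
$\partial\Omega=\Omega\cap\partial\overline C$. Lefschetz duality gives
\begin{equation}\label{eq:duality}
  H_c^{2n-3}(Y_{\ge0})\cong H_c^{2n-3}(\Omega)
  \cong H_{g-1}(\Omega,\partial\Omega)\cong\widetilde H_{g-2}(\partial\Omega).
\end{equation}

\emph{Step 2: comparison with a hyperplane arrangement.} Let $\Phi$ be the affine
space of flows of value $1$. It has dimension $g-1$. Put
\begin{equation*}
  \mathcal H=\{z\in\Phi\colon z_a=0\text{ for some }a\in\A'\}.
\end{equation*}
For a face $F$ of $\overline C$, let $T(F)\subset\E'$ be the set of edges both of
whose arcs $a$ satisfy $\pi\mu(\one_a)\in F$. Let $\Phi_F\subset\Phi$ be the affine
subspace, possibly empty, of flows that vanish outside $T(F)$. We have
$T(F\cap F')=T(F)\cap T(F')$, hence $\Phi_{F\cap F'}=\Phi_F\cap\Phi_{F'}$. If $F$ is a
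proper face then $T(F)\ne\E'$. For each $e\in\E'$, the proper face on which the
$e$-coordinate vanishes has $T(F)=\E'\setminus\{e\}$. Therefore, with $F$ running
over the proper faces,
\begin{equation}\label{eq:covers}
  \mathcal H=\bigcup_F\Phi_F,\qquad \partial\Omega=\bigcup_F(F\cap\Omega).
\end{equation}

We claim that, for every face $F$,
\begin{equation*}
  \Phi_F\ne\emptyset\iff T(F)\text{ contains the edges of a route}
  \iff F\cap\Omega\ne\emptyset .
\end{equation*}
The first equivalence follows from \eqref{eq:flow}. If $T(F)$ contains the edges of
a route $\gamma$, then $\mu(\one_\gamma)$ and $\mu(\one_{r(\gamma)})$ are distinct
points of $C$ with the same image under $\pi$. This image lies in $F\cap\Omega$.

Conversely, let $\overline c\in F\cap\Omega$. There are $P,P'\ge0$ with
$\pi\mu(P)=\pi\mu(P')=\overline c$ such that $P-P'$ is a flow of positive value. Since
$F$ is a face, $\pi\mu(\one_a)\in F$ whenever $P_a>0$ or $P'_a>0$. By \eqref{eq:flow}
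there is a route on whose arcs $P_a>P'_a\ge0$. By antisymmetry, these arcs also
satisfy $P'_{r(a)}>P_{r(a)}\ge0$. So the edges of this route lie in $T(F)$, and the
claim is proved.

An intersection of faces is a face. The two coverings in \eqref{eq:covers} thus have
the same nerve, and
\begin{equation}\label{eq:nerve}
  \widetilde H_{g-2}(\partial\Omega)\cong\widetilde H_{g-2}(\mathcal H).
\end{equation}

\emph{Step 3: a bounded region.} Since $\G$ is $2$-connected, its vertices can be
ordered so that $u$ is first, $v$ is last, and every other vertex has both an earlier
and a later neighbour \cite{LEC}. Call an arc \emph{increasing} if it goes from an
earlier to a later vertex. Every increasing arc of $\G'$ extends, backwards and
forwards, to a route made of increasing arcs. The average $z^0$ of the flows
$z(\gamma)$ over all such routes is therefore positive on every increasing arc. In
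particular $z^0\in\Phi\setminus\mathcal H$.

If $g=1$, then $\Phi=\{z^0\}$ and $\mathcal H=\emptyset$, so
$\widetilde H_{-1}(\mathcal H)\ne0$. If $g\ge2$, consider
\begin{equation*}
  \Pi=\{z\in\Phi\colon z_a\ge0\text{ for every increasing arc }a\}.
\end{equation*}
For $1\le i<n$, the arcs leaving the set of the first $i$ vertices are increasing and
carry total flow $1$. Hence $\Pi$ is bounded. It contains $z^0$ in its interior, and
its boundary is a $(g-2)$-sphere contained in $\mathcal H$. This sphere has a non-zero
class in $\widetilde H_{g-2}(\Phi\setminus\{z^0\})$, hence also in
$\widetilde H_{g-2}(\mathcal H)$. We conclude by \eqref{eq:duality} and
\eqref{eq:nerve}.
\end{proof}

The relation between such orderings and bounded regions of arrangements goes back to
Greene and Zaslavsky \cite{GZ}.

\begin{example}[Running example]
Let $\G$ be the complete graph on $\{1,2,3,4\}$, so $g=3$. Take $u=1$ and $v=4$. A flow
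of value $1$ is determined by $s=z_{1\to2}$ and $t=z_{2\to4}$, because
$z_{1\to3}=1-s$, $z_{3\to4}=1-t$ and $z_{2\to3}=s-t$. The set $\mathcal H$ is a union of
five lines, which enclose two triangles. Thus $H^5_c(Y_{\ge0})$ has dimension $2$.
\end{example}

\subsection{The lower bound}

We now carry the class of Proposition~\ref{pr:positive} to the K-variety. To see that
it survives, we separate classes by the eigenvalues of a power map. This is a known
device for toric varieties; see \cite{Totaro}.

\begin{proposition}\label{pr:class}
If $\G$ is $2$-connected with $n\ge3$ vertices, then $H_c^{2n-1}(X(\G))\ne0$.
\end{proposition}

\begin{proof}
Keep the notation of Section~\ref{sec:deletion}, and let $\varphi$ be the map that
squares every coordinate. It is proper, it preserves supports, and it maps each
K-variety to itself. So it restricts to proper self-maps of $Y$, $D$, $L$ and
$D\times\C^2$, and $\varphi^*$ acts on the exact sequence
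\begin{equation}\label{eq:les}
  H_c^{2n-2}(D\times\C^2)\longrightarrow H_c^{2n-1}(L)\longrightarrow
  H_c^{2n-1}(X(\G)).
\end{equation}

Squaring acts on $H_c^{k+p}((\C^*)^k)$ as multiplication by $2^p$, for $0\le p\le k$,
and the other groups vanish. Filter $D$ by the size of the support. By (T1) the
successive differences are disjoint unions of tori. Hence every eigenvalue of
$\varphi^*$ on $H_c^*(D)$ has the form $2^p$ with $p\ge0$. On
$H_c^*(\C^2)=H_c^4(\C^2)$ the action is multiplication by $4$. By the K\"unneth
formula, every eigenvalue on the first group in \eqref{eq:les} is at least $4$.

Taking absolute values of the coordinates gives a proper retraction
$\rho\colon Y\to Y_{\ge0}$, so $\rho^*$ is injective on $H_c^*$. By
Proposition~\ref{pr:positive}, there is a non-zero class $\alpha\in H_c^{2n-3}(Y)$ in
the image of $\rho^*$. The maps $\rho$ and $\varphi$ commute. On $Y_{\ge0}$, the map
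$\varphi$ is properly homotopic to the identity through $(P_a)\mapsto(P_a^t)$,
$1\le t\le2$. Therefore $\varphi^*\alpha=\alpha$.

Let $\beta\in H_c^{2n-1}(L)$ be the image of $\alpha$ under the Thom isomorphism of the
complex line bundle $L\to Y$. The map $\varphi\colon L\to L$ covers
$\varphi\colon Y\to Y$. On a fibre it has the form
$\lambda(x,y)\mapsto\lambda^2(x^2,y^2)$, which has degree $2$. It thus multiplies the
Thom class by $2$, and $\varphi^*\beta=2\beta$.

Since $\beta\ne0$ and $2$ is not an eigenvalue on the first group in \eqref{eq:les},
$\beta$ is not in the image of that group. So its image in $H_c^{2n-1}(X(\G))$ is not
zero.
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
Let $\G$ be a connected graph with cyclomatic number $g$ and with $b$ blocks
containing a cycle.
\begin{enumerate}
\item We have $\ara(\G)\ge\ara_0(\G)\ge2g-b$.
\item Over any algebraically closed field, the K-variety is not the zero set of fewer
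than $2g-b$ polynomials.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $b\ge1$. Let $\G_1,\dots,\G_b$ be the blocks containing a cycle. Say
$\G_i$ has $n_i$ vertices, $e_i$ edges and cyclomatic number $g_i$. Every cycle lies in
one block, and $\sum_i g_i=g$. Set to zero the coordinates of all the remaining edges.
Equations for $X(\G)$ then become equations for
\begin{equation*}
  X=X(\G_1)\times\dots\times X(\G_b)\subset\C^m,\qquad m=2\sum_i e_i .
\end{equation*}

1. By Proposition~\ref{pr:class} and the K\"unneth formula, $H_c^j(X)\ne0$ for
$j=\sum_i(2n_i-1)$. Proposition~\ref{pr:criterion} gives the bound
$m-j=\sum_i(2g_i-1)=2g-b$.

2. Regard $X$ as a scheme over $\Z$. For a set $S$ of arcs, consider the stratum where
the coordinates in $S$ are invertible and the others are zero. It is empty if $S$
contains a cycle but not its reversal. Otherwise it is the subgroup of the split torus
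with coordinates $S$ defined by the cycles of the subgraph of edges having both arcs in
$S$. The vectors of these cycles span the integer cycle lattice of that subgraph, which
is saturated. So every non-empty stratum is a split torus over $\Z$.

Fix a prime $\ell$ different from the characteristic. The $\ell$-adic direct images
with compact support of a split torus are lisse on $\operatorname{Spec}\Z[1/\ell]$.
Lisse sheaves are closed under kernels, cokernels and extensions, so the same holds for
$X$. By base change and comparison with singular cohomology, $H_c^j(X,\Q_\ell)\ne0$ over
the given field. Now repeat the proof of Proposition~\ref{pr:criterion} in \'etale
cohomology, with the whole space in place of $B$. The vanishing for Stein manifolds is
replaced by Artin's theorem that an affine variety of dimension $m$ has no cohomology
above degree $m$. For these facts see \cite[Chapter~VI]{Milne}.
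\end{proof}

\begin{corollary}
The K-variety is a set-theoretic complete intersection if and only if no edge of $\G$
lies on two different undirected cycles.
\end{corollary}

\begin{proof}
If $g$ equations suffice, then $2g-b\le g$, so every $g_i$ equals $1$. Conversely, if
every $g_i$ equals $1$, then \eqref{eq:K} consists of $g$ equations up to sign.
\end{proof}

\subsection{Planar graphs}

Let $\G$ be a $2$-connected graph drawn in the plane. Number its bounded faces
$1,\dots,g$ and its outer face $0$. For $S\subset\{1,\dots,g\}$, let $\partial S$ be the
set of arcs that have a face of $S$ on their left and a face outside $S$ on their
right. Put
\begin{equation*}
  f_S=P^{\partial S}-P^{r(\partial S)} .
\end{equation*}
The vector $\one_{\partial S}-\one_{r(\partial S)}$ is the sum of the cycle vectors of
the faces in $S$, so $f_S\in I(\G)$. By the Jordan curve theorem, every
counterclockwise cycle is of the form $\partial S$. Thus the $f_S$ generate $I(\G)$.

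These binomials satisfy an analogue of the three-term Pl\"ucker relation. For disjoint
sets of faces $S$ and $T$, let $M(S,T)$ be the product of $P_{v\to w}P_{w\to v}$ over the
edges $\overline{vw}$ that separate a face of $S$ from a face of $T$.

\begin{proposition}[Three-term relation]\label{pr:plucker}
Let $S,T\subset\{1,\dots,g\}$ and $O=\{0,1,\dots,g\}\setminus(S\cup T)$. Then
\begin{equation}\label{eq:plucker}
  f_Sf_T=M(S\setminus T,T\setminus S)\,f_{S\cap T}\,f_{S\cup T}
        +M(S\cap T,O)\,f_{S\setminus T}\,f_{T\setminus S}.
\end{equation}
\end{proposition}

\begin{proof}
It is enough to check this polynomial identity at real points with positive
coordinates. Put
\begin{equation*}
  \sigma(S)=\bigl(P^{\partial S}P^{r(\partial S)}\bigr)^{1/2},\qquad
  \tau(S)=\tfrac12\log\bigl(P^{\partial S}/P^{r(\partial S)}\bigr).
\end{equation*}
Then $f_S=2\sigma(S)\sinh\tau(S)$, and $\tau$ is additive on disjoint sets. Comparing
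exponents edge by edge, we find
\begin{align*}
  \sigma(S)\sigma(T)&=M(S\setminus T,T\setminus S)\,\sigma(S\cap T)\,\sigma(S\cup T)\\
                    &=M(S\cap T,O)\,\sigma(S\setminus T)\,\sigma(T\setminus S).
\end{align*}
Put $x=\tau(S\setminus T)$, $y=\tau(S\cap T)$ and $z=\tau(T\setminus S)$. After division
by $4\sigma(S)\sigma(T)$, Equation \eqref{eq:plucker} becomes
\begin{equation*}
  \sinh(x+y)\sinh(y+z)=\sinh y\,\sinh(x+y+z)+\sinh x\,\sinh z .
\end{equation*}
Both sides equal $\frac12\bigl(\cosh(x+2y+z)-\cosh(x-z)\bigr)$.
\end{proof}

Define
\begin{equation*}
  \iota(S)=\sum_{i\in S}2^{i-1},\qquad w(S)=\#S\,(g+1-\#S),\qquad
  \varepsilon=2^{-2g^2},
\end{equation*}
and consider the $2g-1$ polynomials
\begin{equation}\label{eq:Q}
  Q_k=\sum_{\emptyset\ne S\subset\{1,\dots,g\}}\iota(S)^k\,\varepsilon^{w(S)}f_S,
  \qquad k=0,1,\dots,2g-2 .
\end{equation}
The weight $w$ is the one commonly used in uncrossing arguments in combinatorial
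optimization.

\begin{theorem}[Planar graphs]\label{th:planar}\
\begin{enumerate}
\item Let $\G$ be planar and $2$-connected. A point $P\in\C^\A$ with all $|P_a|\le1$
belongs to $X(\G)$ if and only if $Q_0(P)=\dots=Q_{2g-2}(P)=0$.
\item For every connected planar graph, $\ara_0(\G)=2g-b$. This is also the least
number of polynomials that define $X(\G)$ in the unit polydisc.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The $Q_k$ belong to $I(\G)$. Suppose that they all vanish at a point $P\notin X(\G)$
of the polydisc. Put $y_S=c\,\varepsilon^{w(S)}f_S(P)$ for non-empty $S$, where $c>0$ is
chosen so that $\max_S|y_S|=1$. Let the maximum be attained at $S_0$.

Say that $S$ and $T$ \emph{overlap} if $S\cap T$, $S\setminus T$ and $T\setminus S$ are
all non-empty. The set $O$ of Proposition~\ref{pr:plucker} is never empty, since it
contains the outer face. Counting the pairs of faces separated by each set gives
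\begin{align*}
  w(S)+w(T)&=w(S\cap T)+w(S\cup T)+2\,\#(S\setminus T)\,\#(T\setminus S)\\
           &=w(S\setminus T)+w(T\setminus S)+2\,\#(S\cap T)\,\#O .
\end{align*}
Multiply \eqref{eq:plucker} by $c^2\varepsilon^{w(S)+w(T)}$. The monomials $M$ have
modulus at most $1$ at $P$, so
\begin{equation*}
  |y_Sy_T|\le2\varepsilon^2\qquad\text{whenever $S$ and $T$ overlap.}
\end{equation*}
Hence any two members of $\mathcal L=\{S\colon|y_S|\ge2\varepsilon\}$ are nested or
disjoint. Such a family of non-empty subsets of a $g$-element set has at most $2g-1$
members. Indeed, after adding the singletons and the whole set, it becomes a rooted
tree with $g$ leaves in which every other node has at least two children.

We have $S_0\in\mathcal L$, so the polynomial
$p(t)=\prod_{S\in\mathcal L\setminus\{S_0\}}(t-\iota(S))$ has degree at most $2g-2$. The
equations $Q_k(P)=0$ then give
\begin{equation*}
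  \sum_S p(\iota(S))\,y_S=0 .
\end{equation*}
The $\iota(S)$ are distinct integers between $1$ and $2^g-1$. So the term of $S_0$ has
modulus at least $1$, and the other terms from $\mathcal L$ vanish. There are fewer than
$2^g$ remaining terms, each of modulus at most $2^{g(2g-2)}\cdot2\varepsilon$. Their sum
has modulus less than $2^{1-g}\le1$, a contradiction.

2. Apply the first item to each block containing a cycle. This gives
$\sum_i(2g_i-1)=2g-b$ polynomials that define $X(\G)$ in the polydisc. By
Theorem~\ref{th:lower}, fewer functions cannot do so even near the origin.
\end{proof}

Since $X(\G)$ is a cone, the polynomials $Q_k(P/R)$ serve in the same way on the
polydisc of any radius $R$.

\begin{example}[Running example, continued]
The complete graph on four vertices has three bounded faces $A,B,C$ and seven cycles.
The triangles give $f_A,f_B,f_C,f_{ABC}$ and the quadrilaterals give
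$f_{AB},f_{AC},f_{BC}$. Where the first four vanish, \eqref{eq:plucker} shows that the
product of any two of the last three vanishes. So the five equations
\begin{equation*}
  f_A=f_B=f_C=f_{ABC}=f_{AB}+f_{AC}+f_{BC}=0
\end{equation*}
define the K-variety in all of $\C^{12}$. By Theorem~\ref{th:lower}, four equations do
not suffice.
\end{example}

\begin{example}[Square grid]
The grid with $N\times N$ vertices, $N\ge2$, has $g=(N-1)^2$. The boundaries of Young
diagrams already give $\binom{2N-2}{N-1}-1$ of its cycles. The least number of equations
for its K-variety in the unit polydisc is $2(N-1)^2-1$.
\end{example}

\subsection{Arbitrary graphs}

A dimension count shows that Theorem~\ref{th:lower} is always within a factor $2$ of the
truth on the whole space. For $2$-connected graphs whose average degree tends to
infinity, it is asymptotically exact.

\begin{proposition}\label{pr:upper}
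If $\G$ is $2$-connected with $n\ge3$ vertices, then
\begin{equation*}
  2g-1\le\ara(\G)\le\min\{2g+n-1,\ 4g-3\}.
\end{equation*}
For every connected graph, $\ara(\G)\le4g-3b$. For the complete graph on $n\ge3$
vertices, $n^2-3n+1\le\ara(\G)\le n^2-2n+1$.
\end{proposition}

\begin{proof}
Let $\mathcal B\subset\C[P_a\colon a\in\A]$ be the graded subalgebra generated by the
cycle binomials, and let $N$ be its Krull dimension. By graded Noether normalization,
$\mathcal B$ has $N$ homogeneous elements of positive degree that generate an ideal
containing a power of each cycle binomial. These elements lie in $I(\G)$, so
$\ara(\G)\le N$.

The number $N$ is the transcendence degree of $\mathcal B$. It is at most the dimension
of the span of the exponent vectors $\one_\omega$ of the cycles. Each of these vectors
has equal total weight on the incoming and on the outgoing arcs at every vertex. These
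conditions have rank $n-1$, so $N\le2\#\E-(n-1)=2g+n-1$.

If $g=1$ there is only one equation. If $g\ge2$, suppress the vertices of degree $2$.
This changes neither $g$ nor the dimension of the span of the $\one_\omega$. The
resulting multigraph has minimum degree at least $3$, hence at most $2g-2$ vertices. The
same count now gives $N\le4g-3$.

The bound $4g-3b$ follows by summing over blocks. For the complete graph,
$2g=(n-1)(n-2)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The cycle basis of \cite{PR} cannot be shortened as a generating set of the K-ideal
\cite[Proposition~1.1]{BPS}. As a system of equations for the K-variety, it can be
replaced by one of size linear in $g$, but never by one with fewer than $2g-b$ members.
For a $2$-connected graph this is $g-1$ more than is needed when all transitions are
non-zero.

The excess is therefore caused by the boundary of the model. It is suggested in
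\cite[Section~4]{PR} that this boundary comes from deleting edges. In fact it also
contains one-way transitions: every vector supported on an acyclic orientation satisfies
\eqref{eq:K}. Our proof takes these points into account. We make no lower bound claim for
equations that are only required to be correct on matrices with symmetric support.

Two questions remain. First, Theorem~\ref{th:planar} holds on bounded sets, and we have
not proved that $\ara(\G)=2g-b$ on the whole space for all planar graphs. This equality
does hold in the running example. By the equations of \cite{BS}, it also holds for graphs
made of internally disjoint paths between two vertices. Second, for a non-planar graph we
do not know whether $\ara_0(\G)$ can exceed $2g-b$. For the complete graph on $n$ states,
the gap left by Proposition~\ref{pr:upper} is $n$ equations out of about $n^2$.

\end{document}
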